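\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Direct Analysis of LSVRG for Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSVRG is a variance-reduced method for minimizing smoothed spectral risks. We give a one-page proof of its linear convergence that uses no saddle point, no auxiliary minimizers and no earlier convergence theorem. We also show that the original guarantee of Mehta, Roulet, Pillutla, Liu and Harchaoui is false as stated: it omits a logarithmic factor. Our theorem keeps their assumptions, step size and contraction factor, and lengthens the epoch by a logarithm that is necessary in the worst case.
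\end{abstract}

\section{Introduction}

A learner concerned with its largest errors can replace the average of the training losses $\ell_1(w),\dots,\ell_n(w)$ by a \emph{spectral risk}, and solve
\begin{equation}\label{eq:srm}
\min_{w\in\R^d}\ \sum_{i=1}^n\sigma_i\ell_{(i)}(w)+\frac\mu2\norm w^2 .
\end{equation}
Here $\ell_{(i)}(w)$ is the $i$-th smallest loss, the weights $0\le\sigma_1\le\dots\le\sigma_n$ sum to one, and $\mu>0$. The weight of an example depends on all the losses, so small minibatches give biased gradients. The LSVRG algorithm of \citet{mehta2022} deals with this by freezing the weights for an epoch of $N$ steps. Within the epoch it takes variance-reduced steps, renewing its checkpoint with probability $q$ at each one.

The main result of that paper is its Theorem~4.\footnote{All references are to the arXiv version of December 2022, where $q$ is written $q^*$.} It concerns a smoothed form of \eqref{eq:srm} with minimizer $w^*$ and condition number $\kappa$. Writing $M=n+8\kappa$ and $r=\norm{w_0-w^*}$, it makes two claims.
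\begin{itemize}
\item[(C1)] With $N=4M$, the iterates satisfy $\E\norm{w_{kN}-w^*}\le2^{-k}r$ for every $k$.
\item[(C2)] As a consequence, $O((n+\kappa)\log(r^2/\eps))$ gradient evaluations give a point $\hat w$ with $(\E\norm{\hat w-w^*})^2\le\eps$.
\end{itemize}
The statement leaves $q$ unspecified, and its proof takes $q=1/n$. That proof passes to a saddle point by the minimax theorem, introduces the exact minimizer of each frozen objective, applies a Lipschitz lemma for parametric minimizers twice, and imports a convergence theorem for the inner loop.

We replace these steps by one recursion centered at $w^*$. We do not prove the theorem exactly as printed, because it is false: for $q=1/n$, both claims fail for the iterates of LSVRG. Sec.~\ref{sec:risk} sets up the objective. Sec.~\ref{sec:optim} proves the inequality in (C1), in the stronger mean-square form, for every $q\in[1/n,1]$ and $N\ge M\log(7+1/q)$. In this range of $q$, the original $N=4M$ is covered when $q\ge1/47$. The same recursion shows that LSVRG with random restarts attains the count in (C2) for all $\eps\le r^2/n$. Sec.~\ref{sec:lower} gives the counterexample, which also shows that $N$ must be of order $M\log(1/q)$. Sec.~\ref{sec:discussion} lists what remains open.

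\paragraph{Related work.}
The only earlier proof of the LSVRG guarantee that we know is that of \citet{mehta2022}. We keep their observation that the weights feed back on the iterates with gain $nG^2/(\mu\nu)$, and derive it again in one line. Later papers analyze different algorithms: Prospect \citep{mehta2024prospect}, Drago \citep{mehta2024drago} and SOREL \citep{ge2025}. The bound for Prospect carries a prefactor that can grow with $n$. We are not aware of a previous correction to (C1) or (C2).

Our tools come from the analysis of ordinary finite sums. The second-moment bound for the update direction, and the idea of restarting at a uniformly chosen iterate, are due to \citet{johnson2013}. Adding a checkpoint term to the squared distance is the method of \citet{hofmann2015}, who adapt it from \citet{defazio2014}, and of \citet{kovalev2020}. \citet{fareed2026} give a recent exposition. What we add is that stale weights enter this calculation only as a constant vector, which convexity of the squared norm absorbs. The whole analysis of LSVRG is then about as long as the analysis of its inner loop.

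\section{Smoothed Spectral Risk Measures}\label{sec:risk}

\paragraph{Notation.}
Norms are Euclidean and logarithms are natural. We write $\ell(w)=(\ell_1(w),\dots,\ell_n(w))$, and $\Pcal$ for the convex hull of the permutations of $\sigma$. Every $\lambda\in\Pcal$ has $0\le\lambda_i\le\sigma_n$ and $\sum_i\lambda_i=1$.

\paragraph{Smoothing.}
For $\nu>0$, the smoothing of \citet{nesterov2005} turns \eqref{eq:srm} into
\[
\Rcal(w)=h(\ell(w))+\frac\mu2\norm w^2,\qquad
h(l)=\max_{\lambda\in\Pcal}\Big\{\ip{\lambda,l}-\frac\nu2\norm{\lambda-\ones/n}^2\Big\}.
\]
Completing the square shows that the maximizer is the projection $\pi(l)=\operatorname{proj}_{\Pcal}(\ones/n+l/\nu)$, as in \citet{blondel2020}. In particular $\pi$ is $(1/\nu)$-Lipschitz. The definition of $h$ gives $\ip{\pi(l),l'-l}\le h(l')-h(l)\le\ip{\pi(l'),l'-l}$, so $\nabla h=\pi$. For differentiable losses we therefore have
\begin{equation}\label{eq:grad}
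\nabla\Rcal(w)=\sum_{i=1}^n\lambda_i(w)\nabla\ell_i(w)+\mu w,\qquad\text{where }\lambda(w):=\pi(\ell(w)).
\end{equation}
For convex losses, $h\circ\ell$ is a maximum of convex functions. Thus $\Rcal$ is strongly convex and has a unique minimizer $w^*$.

\section{Stochastic Optimization with LSVRG}\label{sec:optim}

\paragraph{LSVRG algorithm.}
Alg.~\ref{alg} is the smoothed method analyzed by \citet[Appx.~E]{mehta2022}. All of its random draws are independent.

\begin{algorithm}[ht]
\caption{Smoothed LSVRG}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $w_0$, horizon $T$, step size $\eta$, epoch length $N$, checkpoint probability $q$.
\For{$t=0,\dots,T-1$}
  \If{$N$ divides $t$}
    \State Set $\lambda=\lambda(w_t)$ and $\bar w_t=w_t$.
  \Else
    \State Set $\bar w_t=w_t$ with probability $q$, and $\bar w_t=\bar w_{t-1}$ otherwise.
  \EndIf
  \State Draw $i_t$ uniformly from $\{1,\dots,n\}$.
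  \State $v_t=n\lambda_{i_t}\big(\nabla\ell_{i_t}(w_t)-\nabla\ell_{i_t}(\bar w_t)\big)+\sum_j\lambda_j\nabla\ell_j(\bar w_t)$. \Comment{The sum is stored between checkpoints}
  \State $w_{t+1}=(1-\eta\mu)w_t-\eta v_t$.
\EndFor
\State \Return $w_T$
\end{algorithmic}
\end{algorithm}

\paragraph{LSVRG analysis.}
We work with the hypotheses and the step size of the original theorem.

\begin{asm}\label{asm}
The losses are convex, $G$-Lipschitz and $L$-smooth, and $\nu\ge4nG^2/\mu$. The step size is $\eta=2/(M\mu)$, where $M=n+8\kappa$ and $\kappa=n\sigma_nL/\mu+1$.
\end{asm}

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm}, let $q\in[1/n,1]$ and $B=\min\{7+1/q,\ 8\kappa\}$. If $N\ge M\log B$, then for every $k\ge0$,
\[
\E\norm{w_{kN}-w^*}^2\le4^{-k}\norm{w_0-w^*}^2,
\qquad\text{and hence}\qquad
\E\norm{w_{kN}-w^*}\le2^{-k}\norm{w_0-w^*}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
In the first epoch, the frozen objective has a gradient of norm at most $r/4$ at $w^*$. We split this vector off the update and expand the square. Adding a checkpoint term to $\E\norm{w_t-w^*}^2$ gives a quantity $V_t$ with
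\[
V_{t+1}\le\Big(1-\frac1M\Big)V_t+\frac1M\cdot\frac{r^2}8,\qquad V_0\le\frac{Br^2}8 .
\]
Therefore $V_N\le r^2/4$. The complete proof is in Appx.~\ref{app:upper}.
\end{proof}

Since $e^4>54$, Thm.~\ref{thm:main} contains (C1) verbatim whenever $B\le54$, and in particular when $q\ge1/47$ or $\kappa\le6$. For $q=1/n$ and arbitrary $\kappa$, it is enough to replace the $4$ in $N=4M$ by $\log(n+7)$.

\paragraph{Gradient complexity.}
With $q=1/n$, an epoch uses at most $n+3N$ gradient evaluations in expectation. Thm.~\ref{thm:main} thus gives the count in (C2) multiplied by $\log B$. This logarithm is paid only once if each epoch is stopped at a random time.

\begin{prop}\label{prop:restart}
Under Asm.~\ref{asm}, let $q=1/n$, $N=\lceil4M\rceil$ and $z_0=w_0$. Let $z_{k+1}$ be the output of Alg.~\ref{alg} started at $z_k$, with a horizon drawn independently and uniformly from $\{0,\dots,N-1\}$. Then
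\[
\E\norm{z_k-w^*}^2\le2^{-k}\min\{n,\kappa\}\,r^2 .
\]
For $0<\eps\le r^2/2$, mean squared error $\eps$ is therefore reached with at most $C(n+\kappa)\log(\min\{n,\kappa\}\,r^2/\eps)$ expected gradient evaluations, for an absolute constant $C$.
\end{prop}

The proof, in Appx.~\ref{app:restart}, sums the same recursion over an epoch. Once $\eps\le r^2/\min\{n,\kappa\}$, the count is at most $2C(n+\kappa)\log(r^2/\eps)$, which is the bound in (C2).

\section{Lower Bounds}\label{sec:lower}

The logarithm in Thm.~\ref{thm:main} is needed already for the uniform spectrum, where the weights never change.

\begin{prop}\label{prop:lower}
For each $n\ge8$ there is a problem satisfying Asm.~\ref{asm}, with $\sigma=\ones/n$, $\kappa=n+1$ and $r=1$, that has the following property. For all $N\ge n$ and $q\in[0,1]$, and all integers $m,T$ with $1\le m\le n/4$, $mq\le1/4$ and $m<T\le n^2$,
\[
\E\norm{w_T-w^*}\ge\frac{\sqrt m}{600}\,e^{-4T/M}.
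\]
\end{prop}

\begin{proof}[Proof sketch]
Write $w=(s,y_1,\dots,y_n)$, take $\ell_i(w)=\frac n4(s+y_i)^2$ on a large region, and start from $(1,0,\dots,0)$. The coordinate $s$ leaves its checkpoint value at once. Until the checkpoint is renewed, each step then displaces the sampled coordinate $y_i$ by a constant. After $m$ steps these displacements have norm of order $\sqrt m$, in a subspace where the mean contracts by only $1-3/M$ per step. The complete proof is in Appx.~\ref{app:lower}.
\end{proof}

\paragraph{Contraction per epoch.}
Let $n\ge40$ be a multiple of $4$, and take $q\le1/n$, $m=n/4$ and $T=N=4M$. Then
\[
\E\norm{w_N-w^*}\ge\frac{e^{-16}}{1200}\sqrt n\ \norm{w_0-w^*},
\]
which contradicts (C1) for large $n$. Any other constant in place of $4$ fails in the same way. For $q\in[1/n,1/4]$, take $m=\lfloor1/(4q)\rfloor\ge1/(8q)$. An epoch of length $N\ge n$ can then halve the expected distance only if
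\[
N\ge\frac M8\Big(\log\frac1q-14\Big).
\]
(For $N>n^2$ this inequality holds trivially.) So the dependence on $q$ in Thm.~\ref{thm:main} has the right order. In particular, (C1) can hold for all problems only if $q$ stays bounded away from zero, and an epoch then costs order $n(n+\kappa)$ gradient evaluations.

\paragraph{Gradient complexity.}
Keep $n$ as above and let $q=1/n$. Every $T\le\frac M8\log n$ satisfies $\E\norm{w_T-w^*}\ge1/1200$. To see this, use $m=n/4$ when $T>n/4$, and $m=1$ when $2\le T\le n/4$. For $T\le1$, the coordinate $s$ exceeds $1/2$ by \eqref{eq:dyn} below. Reaching $\eps=10^{-7}$ therefore takes $\Omega(n\log n)$ iterations, whereas (C2) allows $O(n)$.

\paragraph{Source of the discrepancy.}
\citet[Appx.~E.4]{mehta2022} quote the inner-loop bound $\E\norm{w_t-w^*}^2\le\frac54e^{-t/M}r^2$ from Lemma~3 of \citet{hofmann2015}. That lemma contracts the squared distance \emph{plus a term for the stored gradients}, and this term can start at order $nr^2$. By Prop.~\ref{prop:lower}, no absolute constant can stand in the place of $5/4$.

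\section{Discussion}\label{sec:discussion}

One recursion gives linear convergence of LSVRG, with the original assumptions and step size and with an epoch length of optimal order in $q$. The constants in the counterexample are crude: they certify a violation of (C1) at $n=10^{20}$, and have no bearing on the original experiments. Two questions remain. We have not determined whether Alg.~\ref{alg} with $q=1/n$ and $N=4M$, without restarts, satisfies (C1) up to a prefactor depending on $n$. We have also neither proved nor excluded (C2) at coarse accuracy, $\eps>r^2/\min\{n,\kappa\}$, for other step sizes or output rules.

\appendix
\part*{Appendix}

Appx.~\ref{app:upper} proves Thm.~\ref{thm:main} and Prop.~\ref{prop:restart}, and Appx.~\ref{app:lower} proves Prop.~\ref{prop:lower}. Besides the nonexpansiveness of projections, the only outside fact we use is co-coercivity \citep[Thm.~2.1.5]{nesterov2004}: a convex, $L$-smooth function $f$ on $\R^d$ satisfies $\norm{\nabla f(w)-\nabla f(w')}^2\le L\ip{\nabla f(w)-\nabla f(w'),w-w'}$ for all $w,w'$.

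\section{LSVRG Convergence Analysis}\label{app:upper}

\subsection{Setup}

Dividing the losses and $\nu$ by $\mu$, and multiplying $\eta$ by $\mu$, reduces to the case $\mu=1$ without changing $\kappa$, $w^*$ or the iterates. Then $\eta=2/M$ and $L+1\le\kappa\le M/8$. The map $\ell$ is $\sqrt nG$-Lipschitz and $\pi$ is $(1/\nu)$-Lipschitz, so for all $w,w',z$,
\begin{equation}\label{eq:stable}
\Big\lVert\sum_i\big(\lambda_i(w)-\lambda_i(w')\big)\nabla\ell_i(z)\Big\rVert
\le\sqrt nG\,\norm{\lambda(w)-\lambda(w')}
\le\frac{nG^2}\nu\norm{w-w'}\le\frac14\norm{w-w'}.
\end{equation}
Consider the first epoch, in which $\lambda=\lambda(w_0)$, and define
\[
D_i(w)=n\lambda_i\big(\nabla\ell_i(w)-\nabla\ell_i(w^*)\big),\qquad
D(w)=\frac1n\sum_iD_i(w),\qquad
P(w)=\ip{D(w),w-w^*}.
\]
Since $n\lambda_iL\le\kappa-1$, co-coercivity and smoothness give
\begin{equation}\label{eq:coco}
\frac1n\sum_i\norm{D_i(w)}^2\le(\kappa-1)P(w),\qquad 0\le P(w)\le L\norm{w-w^*}^2 .
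\end{equation}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $x_t=w_t-w^*$. For $0\le t<N$, the update reads
\[
x_{t+1}=(1-\eta)x_t-\eta g_t-\eta b,\qquad
g_t=D_{i_t}(w_t)-\big(D_{i_t}(\bar w_t)-D(\bar w_t)\big),\qquad
b=w^*+\sum_i\lambda_i\nabla\ell_i(w^*).
\]
Because $\nabla\Rcal(w^*)=0$, \eqref{eq:grad} gives $b=\sum_i(\lambda_i(w_0)-\lambda_i(w^*))\nabla\ell_i(w^*)$. Hence $\norm b\le r/4$ by \eqref{eq:stable}. The vector $x_{t+1}$ is the convex combination of $x_t-\frac\eta{1-\eta}g_t$ and $-b$ with weights $1-\eta$ and $\eta$, so
\[
\norm{x_{t+1}}^2\le(1-\eta)\norm{x_t}^2-2\eta\ip{g_t,x_t}+\frac{\eta^2}{1-\eta}\norm{g_t}^2+\frac{\eta r^2}{16}.
\]
Set $a_t=\E\norm{x_t}^2$, $p_t=\E P(w_t)$ and $\bar p_t=\E P(\bar w_t)$. Averaging over $i_t$ gives $\E\ip{g_t,x_t}=p_t$. A variance is at most a second moment, so \eqref{eq:coco} gives
\[
\E\norm{g_t}^2\le2\E\norm{D_{i_t}(w_t)}^2+2\E\norm{D_{i_t}(\bar w_t)}^2\le2(\kappa-1)(p_t+\bar p_t).
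\]
Also $\kappa-1\le(1-\eta)\kappa$, because $\eta\kappa\le1$. Substituting $\eta=2/M$, we obtain
\begin{equation}\label{eq:dist}
M(a_{t+1}-a_t)\le-2a_t-4p_t+\frac{8\kappa}M(p_t+\bar p_t)+\frac{r^2}8 .
\end{equation}

The checkpoint rule gives $\bar p_t=qp_t+(1-q)\bar p_{t-1}$, also at $t=0$ if we set $\bar p_{-1}=p_0$. Let $\alpha=(1-q)/(qM)$. From this recursion and $1/q\le n$,
\[
M\alpha(\bar p_t-\bar p_{t-1})=p_t-\bar p_t,\qquad \alpha\bar p_{t-1}\le\frac nM\bar p_t,\qquad \alpha\le1 .
\]
Add the first relation to \eqref{eq:dist}, and use $8\kappa/M=1-n/M$ and then the second relation. For $V_t=a_t+\alpha\bar p_{t-1}$, the result is
\begin{equation}\label{eq:key}
M(V_{t+1}-V_t)\le-2(a_t+p_t)-\alpha\bar p_{t-1}+\frac{r^2}8\le-V_t+\frac{r^2}8 .
\end{equation}
By \eqref{eq:coco}, $V_0\le(1+\alpha L)r^2$. This is at most $Br^2/8$, since $\alpha L\le(1/q-1)/8$ and $\alpha L\le\kappa-1$. Iterating \eqref{eq:key} now yields
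\[
a_N\le V_N\le e^{-N/M}\,\frac{Br^2}8+\frac{r^2}8\le\frac{r^2}4 .
\]
Conditionally on the past, each later epoch is a first epoch started at $w_{kN}$. Induction on $k$ gives the first bound of the theorem, and Jensen's inequality gives the second.
\end{proof}

\subsection{Random Restarts}\label{app:restart}

\begin{proof}[Proof of Prop.~\ref{prop:restart}]
Let $P_z$ be the function $P$ formed with the weights $\lambda(z)$, and put $\Psi(z)=\norm{z-w^*}^2+\alpha P_z(z)$. Then $r^2\le\Psi(z_0)=V_0\le Br^2/8\le\min\{n,\kappa\}\,r^2$. The derivation of \eqref{eq:key} is valid for any $N$. Summing its first inequality over the epoch and using $N\ge4M$ gives
\[
\E\big[2\norm{z_1-w^*}^2+2P(z_1)\big]=\frac2N\sum_{t=0}^{N-1}(a_t+p_t)\le\frac{V_0}4+\frac{r^2}8 .
\]
Let $\rho=\norm{z_1-w^*}$. Applying \eqref{eq:stable} to the gradients at $z_1$ and at $w^*$ gives
\[
P_{z_1}(z_1)-P(z_1)\le\tfrac12\norm{z_1-z_0}\,\rho\le\tfrac12(\rho+r)\rho\le\rho^2+r^2/8 .
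\]
Since $\alpha\le1$, it follows that $\Psi(z_1)\le2\rho^2+P(z_1)+r^2/8$. Hence $\E\Psi(z_1)\le V_0/4+r^2/4\le\Psi(z_0)/2$. The same holds conditionally for every later call, so $\E\norm{z_k-w^*}^2\le\E\Psi(z_k)\le2^{-k}\Psi(z_0)$. Each call costs at most $n+3N=O(n+\kappa)$ gradient evaluations in expectation.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Setup}

Let $\mu=1$, $\sigma=\ones/n$ and $w=(s,y_1,\dots,y_n)\in\R^{n+1}$, with standard basis $e_0,\dots,e_n$. Take
\[
\ell_i(w)=\frac n2\,\phi(s+y_i),\qquad w_0=e_0,
\]
where $\phi(u)=u^2/2$ for $|u|\le A$ and $\phi(u)=A|u|-A^2/2$ otherwise. These losses are convex, $nA$-Lipschitz and $n$-smooth. Thus $\kappa=n+1$, $M=9n+8$, $w^*=0$ and $r=1$. The set $\Pcal$ is a single point, so $\nu$ has no effect and can be as large as Asm.~\ref{asm} requires.

For the purely quadratic losses, a trajectory up to time $n^2$ is determined by the sampled indices and the checkpoint times. There are finitely many such trajectories, and we choose $A$ larger than every $|s+y_i|$ that occurs on them. We may therefore compute with $\ell_i(w)=\frac n4(s+y_i)^2$ throughout.

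\subsection{Growth and Decay of the Error}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
\emph{Decay.} Let $\Pi$ be the orthogonal projection onto $U=\{(0,y):\sum_jy_j=0\}$. The Hessian of $\Rcal$ is $H=I+\frac12\sum_i(e_0+e_i)(e_0+e_i)^\top$, which acts on $U$ as $\frac32I$. Given the past, $w_{t+1}$ has mean $(I-\eta H)w_t$, so $\Pi w_{t+1}$ has mean $(1-3/M)\Pi w_t$. As $M\ge12$, we have $1-3/M\ge e^{-4/M}$. Jensen's inequality, conditionally on $w_{m+1}$, gives
\begin{equation}\label{eq:decay}
\E\norm{w_T}\ge\E\norm{\Pi w_T}\ge e^{-4T/M}\,\E\norm{\Pi w_{m+1}} .
\end{equation}

\emph{Growth.} Consider the event that the checkpoint is not renewed at steps $1,\dots,m$. It is independent of the sampled indices and, as $N>m$, has probability at least $1-mq\ge3/4$. Let $\theta=n/M\in[1/10,1/9]$. On this event, a step $t\le m$ with index $i=i_t$ reads
\begin{equation}\label{eq:dyn}
s^+=(1-\eta-\theta)s-\theta y_i,\qquad
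y_j^+=(1-\eta)y_j-\frac\eta2+\mathbf 1\{j=i\}\,\theta(1-s-y_i).
\end{equation}
The coordinates not yet sampled share a value $\beta$, which starts at $0$ and obeys $\beta^+=(1-\eta)\beta-\eta/2$. Thus $-1/2\le\beta\le0$. The gaps $\delta_j=y_j-\beta$ satisfy
\[
\delta_i^+=(1-\eta-\theta)\delta_i+\theta(1-s-\beta),\qquad \delta_j^+=(1-\eta)\delta_j\quad(j\ne i).
\]
Note that $1-\eta-\theta>1/2$. Suppose that $s\le1$ and that all gaps are nonnegative, as is true at $t=0$. Then the new gaps are nonnegative, and $y_i\ge-1/2$ gives $s^+\le1-\theta/2$. By induction, each step $t=1,\dots,m$ starts with $s\le1-\theta/2$ and ends with $\delta_{i_t}\ge\theta^2/2\ge1/200$. Since $\eta m\le1/18$, at time $m+1$ every $j\in\{i_1,\dots,i_m\}$ has
\[
\delta_j\ge(1-\eta)^m/200\ge1/225 .
\]

Let $S$ be the number of distinct indices among $i_1,\dots,i_m$. At least $n-m-1\ge S$ indices have never been sampled, and their gaps are zero. Let $u$ equal $+1$ on the $S$ sampled coordinates, $-1$ on $S$ unsampled ones, and $0$ elsewhere. Then $u\in U$, $\norm u\le\sqrt{2m}$ and $\ip{u,w_{m+1}}\ge S/225$. On our event, therefore, $\norm{\Pi w_{m+1}}\ge S/(225\sqrt{2m})$. Each draw is new with probability at least $1-m/n\ge3/4$, so $\E S\ge3m/4$. By independence,
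\[
\E\norm{\Pi w_{m+1}}\ge\frac34\cdot\frac{3m/4}{225\sqrt{2m}}\ge\frac{\sqrt m}{600}.
\]
Substituting this into \eqref{eq:decay} proves the proposition.
\end{proof}

\end{document}
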